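\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}
\def\Tr{{\rm Tr}}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\bE{{\bf E}}
\def\bd{{\bf d}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cW{{\mathcal W}}
\def\mR{{\mathbb R}}
\def\ox{\otimes}
\def\eps{\epsilon}
\def\wh{\widehat}
\def\ol{\overline}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{\bf Long-Time Optimality of Gaussian Stochastic Linearization for Weakly Anharmonic Open Quantum Systems with Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

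\paragraph{Abstract}
{\small Gaussian stochastic linearization replaces the Hamiltonian of an open quantum system by its mean square optimal quadratic approximation in a self-consistent Gaussian state. This paper strengthens that instantaneous optimality of the Hamiltonian to a long-time optimality of the resulting state. We assume linear coupling to nondegenerate quantum noise, a faithful Gaussian initial state, and a bounded covariance matrix for the linearized dynamics, which gives a damping rate $\gamma$. Suppose the Wick component of the Hamiltonian of each degree $k\geqslant 3$ has root mean square value at most $\gamma\delta^{k/2-1}$, with $\delta$ small. Then, until time $\re^{c/\delta}/\gamma$, the linearized state is within Bures distance $O(\sqrt\delta)$ of the actual state, and no Gaussian state is closer by more than $O(\delta)$. The constants depend only on a nondegeneracy parameter, and not on the number of modes or the form of the Hamiltonian. The leading term of the error bound is an explicit integral of the root mean square residual of the quadratic approximation. Examples show that this term is attained up to a factor of $13/14$, and that the time scale of the error bound is sharp up to the value of $c$. The results are applied to the quantum Duffing oscillator with weak anharmonicity of either sign.}

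\section{Introduction}

Open quantum systems with canonically commuting variables and linear coupling to bosonic fields are modelled by quantum stochastic differential equations (QSDEs) \cite{P92}. When the Hamiltonian is quadratic, Gaussian states remain Gaussian, and their evolution reduces to ordinary differential equations (ODEs) for a mean vector and a covariance matrix. For other Hamiltonians the moment equations do not close in general, which makes it natural to look for the best Gaussian model.

Vladimirov and Petersen \cite{VP12} proposed to construct such a model by least squares. Their main result \cite[Theorem 2]{VP12} gives the quadratic Hamiltonian with the smallest mean square deviation from the actual one in a Gaussian state with a nonsingular quantum covariance matrix. Evolving the reference state under this approximation yields a self-consistent linearization. The theorem concerns the Hamiltonian at one instant. It does not say whether the resulting state is accurate, or whether another Gaussian model would do better, and the error analysis is left open in \cite{VP12}.

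Several lines of work bear on these questions. For closed systems, variational approximations satisfy an a posteriori bound by the time integral of the residual, and a quasi-optimality estimate whose constants grow with time \cite{L05,L08,MB20}. The variational principle of \cite{KO12} for dissipative systems is optimal locally in time. Perturbative corrections to Gaussian dynamics and invariant states are computed in \cite{MT24,VPJ17}. Perturbation bounds based on photon number moments are developed in \cite{GMR24}, and \cite{KMHM26} proves stability of Gaussian trajectories and fixed points under Kerr interactions of inverse polynomial strength. In the semiclassical regime, mixtures of Gaussian states approximate the dynamics for times polynomial in the inverse Planck constant \cite{HRR23,Li24}. These last results need no stability assumption and so cover situations which are excluded here.

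The present paper proves that, for weak anharmonicity and nondegenerate noise, the linearization of \cite{VP12} is the best of all Gaussian approximations to the actual state, up to a second order remainder and over an exponentially long time interval. The initial state is assumed to be Gaussian and faithful, and the covariance matrix of the linearization is assumed to stay bounded. The competing Gaussian state may be chosen at every instant with full knowledge of the exact solution. The hypotheses are checked along the linearized trajectory alone. The Hamiltonian need not be polynomial or bounded below, the estimates of distances require no moment bounds for the exact solution, and the constants do not depend on the number of modes. We are not aware of an earlier optimality result of this kind.

The proof draws on several known ideas. We use Wick calculus \cite{J97} and the fact that Gaussian dynamics act separately on polynomials of each Wick degree; see \cite{EL77} and, recently, \cite{Li26,LWW26}. The correction to the Gaussian state is an expansion in quasi-moments \cite{KST60}, truncated at a large order as in exponentially accurate semiclassics \cite{HJ00}. The gain in accuracy of means and covariances which comes from the vanishing of the first two Hermite coefficients of a residual was exploited for classical variational inference in \cite{KR24}. Our technical contributions are dimension-free estimates for the truncated quantum hierarchy along a moving Gaussian state and for the Bures distance near such a state.

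Section~\ref{sec:sys} introduces the systems. Section~\ref{sec:poly} restates the quadratic approximation theorem in a form suitable for all degrees. Section~\ref{sec:bures} studies the Bures distance near a Gaussian state. Section~\ref{sec:main} establishes the main theorem, and Section~\ref{sec:sharp} examines its sharpness. Section~\ref{sec:duff} treats the Duffing oscillator, and Section~\ref{sec:conc} concludes. The longer arguments are collected in the Appendices.

\section{Open quantum systems with non-quadratic Hamiltonians}\label{sec:sys}

Let $x:=(x_j)_{1\leqslant j\leqslant n}$ consist of real linear combinations of the position and momentum operators on $\cH:=L^2(\mR^{n/2})$, with $[x,x^{\rT}]=i\Theta$ and $\det\Theta\ne0$. The Hamiltonian $H$ is any symmetric operator from the Schwartz space $\cS\subset\cH$ to $\cH$. As in \cite{VP12}, the model is the QSDE
\begin{equation}\label{qsde}
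 \rd X_t=\big(i[H,X_t]-BJB^{\rT}\Theta^{-1}X_t/2\big)\rd t+B\rd W_t,
 \qquad \rd W_t\rd W_t^{\rT}=\Omega\rd t,
\end{equation}
where $B\in\mR^{n\times m}$, the matrix $\Omega$ is Hermitian, and $J:=2\Im\Omega$. Throughout, the noise is \emph{nondegenerate}: $\Omega\succ0$ and $B$ has full row rank. The Ito matrix used in \cite{VP12} is $\Omega=I_m+iJ/2$ with $J$ orthogonal, and its eigenvalues are $1/2$ and $3/2$.

We interpret (\ref{qsde}) through its master equation $\dot\rho_t=\cL(\rho_t)$, where
\begin{equation}\label{L}
 \cL(T):=-i[H,T]+\sum_{j=1}^m L_jTL_j^\dagger-\frac12\{\Lambda,T\},
 \qquad \Lambda:=\sum_{j=1}^mL_j^\dagger L_j.
\end{equation}
Here, $(L_j)_{1\leqslant j\leqslant m}:=\sqrt\Omega B^{\rT}\Theta^{-1}x$, and $\{\cdot,\cdot\}$ is the anticommutator. The trace and Hilbert--Schmidt norms are denoted by $\|\cdot\|_1$ and $\|\cdot\|_2$. A trace class operator $T$ is determined by its characteristic function $u\mapsto\Tr(T\re^{iu^{\rT}x})$. We call $T$ \emph{smooth} if this function, or equivalently the integral kernel of $T$, is a Schwartz function. By the closed graph theorem, $H:\cS\to\cH$ is continuous. Hence, with $TH:=(HT^\dagger)^\dagger$, the map $\cL$ is continuous from smooth operators to the trace class.

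The \emph{actual state} is $\rho_t:=\cT_t(\rho_0)$, where $\cT_t$ is a strongly continuous semigroup of positive, trace nonincreasing maps on the trace class whose generator extends (\ref{L}) from smooth operators. Such a semigroup always exists (Appendix~\ref{app:ex}), and it contracts the trace norm of Hermitian operators. If there are several, our upper bounds apply to each of them.

\section{Mean square optimal polynomial approximation in a Gaussian state}\label{sec:poly}

Let $\sigma=\sigma_{\mu,\Sigma}$ be the Gaussian state with characteristic function $\Phi(u):=\re^{iu^{\rT}\mu-u^{\rT}\Sigma u/2}$ and quantum covariance matrix $S:=\Sigma+i\Theta/2\succcurlyeq0$. Both $\sigma$ and $\sqrt\sigma$ are smooth. We write
$$
 \xi:=x-\mu,\qquad \bE Y:=\Tr(Y\sigma),\qquad \|Y\|:=\|Y\sqrt\sigma\|_2,
$$
so that $\|Y\|^2$ is the mean square value of a Hermitian operator $Y$. Tensors of order $k$ are regarded as vectors in $({\mathbb C}^n)^{\ox k}$, with Euclidean norm $|\cdot|$ and conjugate transpose $(\cdot)^*$.

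The Wick polynomial $\cW_k(f)$ depends linearly on a symmetric tensor $f$ of order $k$ and is defined by the formal power series
$$
 e(z):=\re^{z^{\rT}\xi-z^{\rT}\Sigma z/2}=\sum_{k\geqslant0}\cW_k(z^{\ox k})/k!.
$$
It satisfies $\cW_k(f)^\dagger=\cW_k(\ol f)$. The commutation relations give
\begin{equation}\label{ee}
 e(w)e(z)=\re^{w^{\rT}Sz}e(w+z),\qquad \bE e(z)=1,
\end{equation}
and comparison of coefficients yields
\begin{equation}\label{orth}
 \bE\big(\cW_k(f)^\dagger\cW_l(g)\big)=\delta_{kl}\,k!\,f^*S^{\ox k}g.
\end{equation}
Every polynomial $Y$ in $x$ is therefore an orthogonal sum of \emph{components} $Y_k=\cW_k(f_k)$. Partial sums are denoted by $Y_{\leqslant N}$ and $Y_{>N}$. By (\ref{ee}), the characteristic function of $\cW_k(f)\sigma$ is
$\Phi(u)\bE(e(iu)\cW_k(f))=\Phi(u)(S^{\ox k}f)^{\rT}(iu)^{\ox k}$. Since $\partial_\mu\Phi=iu\Phi$, it follows that
\begin{equation}\label{der}
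 \cW_k(f)\sigma=(S^{\ox k}f)^{\rT}\partial_\mu^k\sigma,
 \qquad
 \sigma\cW_k(f)=(\ol S^{\ox k}f)^{\rT}\partial_\mu^k\sigma,
\end{equation}
where the second identity is obtained by taking adjoints. The mean energy $\cE(\mu,\Sigma):=\Tr(H\sigma_{\mu,\Sigma})$ is a smooth function, and we define the components of the Hamiltonian by
\begin{equation}\label{Hk}
 H_k:=\cW_k(\partial_\mu^k\cE)/k!,\qquad Q_N:=\sum_{k>N}\|H_k\|^2.
\end{equation}

\begin{proposition}\label{prop:ls}
For any Gaussian state and any polynomial $P$ of degree at most $N$,
\begin{equation}\label{pyth0}
 \|H-P\|^2=Q_N+\|H_{\leqslant N}-P\|^2.
\end{equation}
In particular, the least mean square deviation of $H$ from a quadratic Hamiltonian is $Q_2$, and it is achieved at
\begin{equation}\label{best}
 H_{\leqslant2}={\rm const}+\beta_\diamond^{\rT}\xi+\xi^{\rT}R_\diamond\xi/2,
 \qquad \beta_\diamond:=\partial_\mu\cE,\qquad R_\diamond:=\partial_\mu^2\cE.
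\end{equation}
\end{proposition}
\begin{proof}
By (\ref{der}) and (\ref{orth}), $\Tr(H\cW_k(f)\sigma)=(\partial_\mu^k\cE)^{\rT}S^{\ox k}f=\bE(H_k\cW_k(f))$. Thus $H_k\sqrt\sigma$ is the orthogonal projection of $H\sqrt\sigma$ onto the space of operators $\cW_k(f)\sqrt\sigma$. It remains to show that $H\sqrt\sigma$ belongs to the closed span of these spaces. The Taylor series of $\re^{iu^{\rT}\xi}$ converges in $\|\cdot\|$, since $u^{\rT}\xi$ has a Gaussian distribution. If a Hilbert--Schmidt operator $T$ is orthogonal to the span, the characteristic function of $\sqrt\sigma T^\dagger$ is therefore zero. Hence $T$ vanishes on $(\ker\sigma)^\perp$ and is orthogonal to $H\sqrt\sigma$.
\end{proof}

For $S\succ0$ the minimizer is unique, so (\ref{best}) coincides with that of \cite[Theorem 2]{VP12}. Proposition~\ref{prop:ls} is a quantum form of the classical Hermite expansion, close to the identities of \cite{V14}, and serves only as our starting point. The aim is to obtain a counterpart of (\ref{pyth0}) for states.

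From now on, we assume that
\begin{equation}\label{kappa}
 S\succ0,\qquad \ol S\preccurlyeq\kappa^2S
\end{equation}
for some $\kappa\geqslant1$. Every faithful Gaussian state (one with $S\succ0$) admits such a $\kappa$. We put
\begin{equation}\label{const}
 a:=3\kappa^3,\qquad \nu:=a^3,\qquad b:=3a^4.
\end{equation}
The letters $C$ and $c$ denote positive constants which \emph{depend only on} $\kappa$ and may change from line to line. For polynomials we use the weighted norms
$$
 \wn{Y}_\lambda:=\sum_{k\geqslant0}\lambda^k\|Y_k\|\geqslant\|Y\|,\qquad\lambda\geqslant1.
$$
Let $K_k:=\Re(S^{\ox k})\succ0$, so that $K_2$ is the operator $K$ of \cite{VP12}. Define two maps on polynomials, component by component:
$$
 \tau(\cW_k(f)):=\cW_k\big((S^{-1}\ol S)^{\ox k}f\big),\qquad
 \cP(\cW_k(f)):=\cW_k\big(K_k^{-1}\Re(S^{\ox k}f)\big).
$$
The map $\cP$ is real linear and takes Hermitian values. From (\ref{der}),
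\begin{equation}\label{tauP}
 \sigma Y=\tau(Y)\sigma,\qquad Y\sigma+\sigma Y^\dagger=\{\cP(Y),\sigma\}.
\end{equation}
We also note that $\|\{Y,\sigma\}\|_1\leqslant2\|Y\|$ for Hermitian $Y$.

\begin{lemma}\label{lem:wick}
Suppose (\ref{kappa}) holds. For any polynomials $Y$, $Z$ and $\lambda\geqslant1$,
\begin{gather}
 \|\tau(Y_k)\|\leqslant\kappa^{2k}\|Y_k\|,\qquad \|\cP(Y_k)\|\leqslant\|Y_k\|,\label{w1}\\
 \max\big(\wn{Y_kZ_l}_\lambda,\wn{Z_lY_k}_\lambda\big)
 \leqslant(2\kappa)^k\binom{k+l}{k}^{1/2}\lambda^{k+l}\|Y_k\|\|Z_l\|,\label{w2}\\
 \max\big(\wn{YZ}_\lambda,\wn{Y\tau(Z)}_\lambda\big)\leqslant\wn{Y}_{a\lambda}\wn{Z}_{a\lambda}.\label{w3}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:wick}.

\section{Bures distance in the vicinity of a Gaussian state}\label{sec:bures}

The Bures distance \cite{B69,U76} between positive semi-definite trace class operators is
$$
 \bd(\rho,\rho'):=\inf\{\|\psi-\psi'\|_2:\ \psi\psi^\dagger=\rho,\ \psi'\psi'^\dagger=\rho'\}.
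$$
It is a metric and satisfies $\bd(\rho,\rho')^2\leqslant\|\rho-\rho'\|_1$. If both traces are at most one, then also $\|\rho-\rho'\|_1\leqslant2\bd(\rho,\rho')$, so our error bounds imply bounds in trace norm.

Suppose $\rho$ and $\rho'$ have smooth factors, and let $Z$ be a Hermitian polynomial. Every other factor is a smooth one multiplied on the right by a contraction. For all factors, therefore,
\begin{equation}\label{diff}
 \Tr(Z(\rho-\rho'))=\Re\Tr\big((\psi-\psi')^\dagger Z(\psi+\psi')\big),
\end{equation}
and consequently
\begin{equation}\label{test}
 |\Tr(Z(\rho-\rho'))|\leqslant\bd(\rho,\rho')\Big(\sqrt{\Tr(Z^2\rho)}+\sqrt{\Tr(Z^2\rho')}\Big).
\end{equation}

It is well known that the infinitesimal Bures length of a perturbation $\{V,\sigma\}$ is $\|V\|$; see \cite{BC94}. The next lemma is a finite version of this relation, with a remainder which does not depend on the dimension. It is proved in Appendix~\ref{app:bures}.

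\begin{lemma}\label{lem:bures}
Suppose (\ref{kappa}) holds. Let $\rho,\rho'\succcurlyeq0$ be of trace class, and let $V$, $V'$ be Hermitian polynomials with $\wn{V}_\nu,\wn{V'}_\nu\leqslant\theta\leqslant1$ and
$$
 \|\rho-\sigma-\{V,\sigma\}\|_1\leqslant\eta,\qquad
 \|\rho'-\sigma-\{V',\sigma\}\|_1\leqslant\eta.
$$
Then $\big|\bd(\rho,\rho')-\|V-V'\|\big|\leqslant C\theta^2+2\sqrt\eta$.
\end{lemma}

In these coordinates, nearby Gaussian states correspond to quadratic polynomials up to second order, as we show in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Suppose (\ref{kappa}) holds. For any Gaussian state $\sigma'$ with $r:=\bd(\sigma,\sigma')\leqslant c$, there is a Hermitian polynomial $V'$ such that
$$
 \wn{V'}_\nu\leqslant Cr,\qquad \|V'_{>2}\|\leqslant Cr^2,\qquad
 \|\sigma'-\sigma-\{V',\sigma\}\|_1\leqslant r^4.
$$
\end{lemma}

\section{Optimality of the self-consistent linearization}\label{sec:main}

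The self-consistent linearization of \cite{VP12} is the Gaussian state $\sigma_t:=\sigma_{\mu_t,\Sigma_t}$ governed by
\begin{equation}\label{ode}
 \dot\mu_t=\Theta\beta_\diamond-BJB^{\rT}\Theta^{-1}\mu_t/2,\qquad
 \dot S_t=A_tS_t+S_tA_t^{\rT}+B\Omega B^{\rT}.
\end{equation}
Here, $A_t:=\Theta R_\diamond-BJB^{\rT}\Theta^{-1}/2$, and $\beta_\diamond$, $R_\diamond$ are evaluated at $(\mu_t,\Sigma_t)$. These ODEs preserve $\Im S_t=\Theta/2$. They are equivalent to $\dot\sigma_t=\cL_t(\sigma_t)$, where $\cL_t$ is (\ref{L}) with $H_{\leqslant2}$ in place of $H$. All the objects of Section~\ref{sec:poly}, including $H_k$, $Q_N$ and the norms, now refer to $\sigma_t$ and depend on time.

We consider a solution of (\ref{ode}) on $[0,t_*)$, with $t_*\leqslant\infty$, under three conditions.
\begin{itemize}
\item[(C1)] $\rho_0=\sigma_0$, the matrix $S_0$ satisfies (\ref{kappa}), and $\ol\Omega\preccurlyeq\kappa^2\Omega$.
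\item[(C2)] There is $\gamma>0$ such that $B\Omega B^{\rT}\succcurlyeq2\gamma S_t$ for all $t<t_*$.
\item[(C3)] There is an integer $N\geqslant3$ such that, for all $t<t_*$,
$$
 \sum_{k=3}^Nb^k(N/k)^{k/2-1}\|H_k\|\leqslant\gamma.
$$
\end{itemize}
Under (C1), both $S_t$ and $\kappa^2S_t-\ol S_t$ satisfy Lyapunov ODEs with positive semi-definite free terms, so (\ref{kappa}) persists in time. Since the noise is nondegenerate, (C2) holds for some $\gamma$ exactly when $S_t$ is bounded. An equilibrium of (\ref{ode}) with a Hurwitz matrix $A$ has $S=\int_0^\infty\re^{sA}B\Omega B^{\rT}\re^{sA^{\rT}}\rd s$. When taken as the initial state, it therefore satisfies (C1) and (C2), with $\kappa=\sqrt3$ for the Ito matrix of \cite{VP12}. Condition (C3) expresses the weakness of the anharmonicity relative to damping. We put
\begin{equation}\label{epseta}
 \eps:=\sup_{t<t_*}\frac1\gamma\sum_{k=3}^Nb^k\|H_k\|\leqslant1,\qquad
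 \eta_t:=\gamma t\eps\,\re^{-N}+4\int_0^t\sqrt{Q_N(s)}\,\rd s,
\end{equation}
and introduce the discounted residual of the quadratic approximation
\begin{equation}\label{D}
 D_t:=\int_0^t\re^{-3\gamma(t-s)}\sqrt{Q_2(s)}\,\rd s.
\end{equation}

\begin{lemma}\label{lem:corr}
Under (C1)--(C3), for every $t<t_*$ there is a Hermitian polynomial $V$, with $V_0=0$, such that
\begin{gather}
 \|\rho_t-\sigma_t-\{V,\sigma_t\}\|_1\leqslant\eta_t,\label{c1}\\
 \wn{V}_\nu\leqslant\eps,\qquad \|V_{\leqslant2}\|\leqslant\eps^2,\qquad \|V_{>2}\|\leqslant D_t+\eps^2.\label{c2}
\end{gather}
\end{lemma}

The polynomial $V$ is constructed in Appendix~\ref{app:corr}. The mean square optimality of $H_{\leqslant2}$ enters through the middle inequality of (\ref{c2}). Because the residual has no linear or quadratic component, the first order error of the state is orthogonal to the directions in which, by Lemma~\ref{lem:gauss}, a Gaussian state can be varied. This leads to the main result.

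\begin{theorem}\label{th:main}
Suppose the noise is nondegenerate and (C1)--(C3) hold. There is a constant $C$, depending only on $\kappa$, such that the following statements hold for all $t<t_*$, with $e_t:=\eps^2+\sqrt{\eta_t}$.

{\rm(a)} The linearization error satisfies
\begin{equation}\label{err}
 \bd(\rho_t,\sigma_t)\leqslant D_t+Ce_t.
\end{equation}

{\rm(b)} For every Gaussian state $\sigma'$, with $r:=\bd(\sigma_t,\sigma')$,
\begin{equation}\label{pyth}
 \Big|\bd(\rho_t,\sigma')-\sqrt{\bd(\rho_t,\sigma_t)^2+r^2}\Big|\leqslant C(e_t+r^2).
\end{equation}
Moreover,
\begin{equation}\label{opt}
 \bd(\rho_t,\sigma_t)\leqslant\inf_{\sigma'\ {\rm Gaussian}}\bd(\rho_t,\sigma')+Ce_t.
\end{equation}

{\rm(c)} Let $Y$ be a Hermitian polynomial of degree at most two, with zero mean and at most unit variance in $\sigma_t$. If $Y$ has a finite second moment $M$ in $\rho_t$, then
\begin{equation}\label{mom}
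 |\Tr(\rho_tY)|\leqslant2\eps^2+C\sqrt{(1+M)\eta_t}.
\end{equation}
\end{theorem}
\begin{proof}
Take $V$ from Lemma~\ref{lem:corr}. Lemma~\ref{lem:bures}, with $\rho'=\sigma_t$ and $V'=0$, gives
\begin{equation}\label{dV}
 \big|\bd(\rho_t,\sigma_t)-\|V\|\big|\leqslant Ce_t,
\end{equation}
and (\ref{err}) follows from (\ref{c2}).

By the triangle inequality, the left-hand side of (\ref{pyth}) is at most $2r$. It therefore suffices to consider $r\leqslant c$, with $c$ so small that the polynomial $V'$ of Lemma~\ref{lem:gauss} has $\wn{V'}_\nu\leqslant1$. By Lemma~\ref{lem:bures}, the distances $\bd(\rho_t,\sigma')$, $\bd(\rho_t,\sigma_t)$ and $r$ differ from $\|V-V'\|$, $\|V\|$ and $\|V'\|$, respectively, by at most $C(e_t+r^2)$. Replacing $V$ by $V_{>2}$ and $V'$ by $V'_{\leqslant2}$ changes these norms by at most $\eps^2+Cr^2$. The two new polynomials are orthogonal, which proves (\ref{pyth}).

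If $r\geqslant2\bd(\rho_t,\sigma_t)$, then $\bd(\rho_t,\sigma')\geqslant\bd(\rho_t,\sigma_t)$. Otherwise, (\ref{dV}) gives $r\leqslant2\min(2,\eps+Ce_t)$, so that $r^2\leqslant Ce_t$, and (\ref{pyth}) gives $\bd(\rho_t,\sigma')\geqslant\bd(\rho_t,\sigma_t)-Ce_t$. This proves (\ref{opt}).

For (c), recall that $Y$ is essentially self-adjoint on $\cS$. Put
\begin{equation}\label{rhohat}
 \wh\rho_t:=\sigma_t+\{V,\sigma_t\}=\sigma_t(1+V+\tau(V))^\dagger,
 \qquad \|1+V+\tau(V)\|\leqslant2,
\end{equation}
where the inequality follows from (\ref{w1}), $V_0=0$ and $\wn{V}_\nu\leqslant1$. By orthogonality, $|\Tr(Y\wh\rho_t)|\leqslant2\|V_{\leqslant2}\|\leqslant2\eps^2$. For $h>0$, let $Y':=Y{\bf1}_{\{|Y|>h\}}$. Then $|\Tr(\rho_tY')|\leqslant M/h$, and
$|\Tr(Y'\wh\rho_t)|\leqslant2\|Y'\|\leqslant2\|Y^2\|/h\leqslant C/h$ by (\ref{rhohat}) and (\ref{w3}). Since $Y-Y'$ has operator norm at most $h$, (\ref{c1}) gives
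$$
 |\Tr(\rho_tY)|\leqslant2\eps^2+h\eta_t+(M+C)/h.
$$
Minimization over $h$ yields (\ref{mom}).
\end{proof}

The relation (\ref{pyth}) is the counterpart of (\ref{pyth0}) for states. Part (c) shows that the first and second moments are reproduced to second order in $\eps$ as long as $(1+M)\eta_t=O(\eps^4)$. Choosing $N$ large makes $\eta_t$ exponentially small.

\begin{corollary}\label{cor}
Suppose the noise is nondegenerate, (C1) and (C2) hold, and
\begin{equation}\label{delta}
 \|H_k\|\leqslant\gamma\delta^{k/2-1},\qquad k\geqslant3,\quad t<t_*,
\end{equation}
where $0<\delta\leqslant c_0:=1/(16b^6)$. Then (C3) holds with $N=\lfloor4c_0/\delta\rfloor$. For all $t<t_*$ with $\gamma t\leqslant\re^{c_0/\delta}$, we have $\eps\leqslant2b^3\sqrt\delta$, $\eta_t\leqslant9\re^{-c_0/\delta}$ and
\begin{gather}
 \bd(\rho_t,\sigma_t)\leqslant D_t+C\delta\leqslant\sqrt\delta+C\delta,\label{err1}\\
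 \bd(\rho_t,\sigma_t)\leqslant\inf_{\sigma'\ {\rm Gaussian}}\bd(\rho_t,\sigma')+C\delta.\label{opt1}
\end{gather}
\end{corollary}
\begin{proof}
Since $b\sqrt{N\delta}\leqslant1/(2b^2)$, the sum in (C3) is at most $\gamma b^2\sum_{j\geqslant1}(b\sqrt{N\delta})^j\leqslant\gamma$. Similarly, $\eps\leqslant b^2\sum_{j\geqslant1}(b\sqrt\delta)^j\leqslant2b^3\sqrt\delta$. From (\ref{delta}), $\sqrt{Q_2}\leqslant2\gamma\sqrt\delta$, whence $D_t\leqslant\sqrt\delta$. Also, $\sqrt{Q_N}\leqslant2\gamma\delta^{(N-1)/2}\leqslant2\gamma\re^{-N}$, because $N\geqslant4$ and $\delta\leqslant\re^{-3}$. Thus $\eta_t\leqslant9\gamma t\re^{-N}\leqslant9\re^{-c_0/\delta}$, as $N\geqslant2c_0/\delta$. Hence $e_t\leqslant C\delta$, and Theorem~\ref{th:main} applies.
\end{proof}

By (\ref{pyth}), a Gaussian state whose distance from $\sigma_t$ is of order $\sqrt\delta$ is strictly worse than $\sigma_t$ at leading order as $\delta\to0$.

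For a polynomial Hamiltonian of degree $d\geqslant3$, the minimum value $Q_2$ alone certifies the approximation. If $Q_2\leqslant\gamma^2\varepsilon^2$ along the trajectory, with $\varepsilon$ small enough, then (\ref{delta}) holds with $\delta=\varepsilon^{2/(d-2)}$, and $\eps\leqslant b^{d+1}\varepsilon$. The error is then at most $\varepsilon/3+O(\varepsilon^2)$ and is optimal up to $O(\varepsilon^2)$ for $\gamma t\leqslant\exp(c_0\varepsilon^{-2/(d-2)})$, with constants depending only on $\kappa$ and $d$.

The motion of the mean need not be close to linear. For example, let $H$ be the Weyl quantization of $\hbar^{-1}h(\sqrt\hbar x)$ for a fixed real polynomial $h$. If $\sqrt\hbar\mu_t$ and $\Sigma_t$ are bounded uniformly in $t$ and $\hbar$, then (\ref{Hk}) shows that (\ref{delta}) holds with $\delta=O(\hbar)$.

\section{Sharpness of the error bound}\label{sec:sharp}

Consider a one-mode system with the Ito matrix of \cite{VP12}:
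\begin{equation}\label{one}
 x=\begin{bmatrix}q\\p\end{bmatrix},\qquad
 \Theta=J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
 B=I_2,\qquad \Omega=I_2+iJ/2.
\end{equation}
If $R_\diamond=0$ and $\Theta\beta_\diamond=\mu/2$ at a point $(\mu,I_2)$, then this point is an equilibrium of (\ref{ode}), with $A=-I_2/2$ and $S=\Omega$. When it is taken as the initial state, (C1) and (C2) hold with $\kappa=\sqrt3$, $\gamma=1/2$ and $t_*=\infty$.

\begin{theorem}\label{th:sharp}
In the setting (\ref{one}), for every sufficiently small $\delta>0$, each of the following occurs for some Hamiltonian and some initial equilibrium of the above kind which satisfy (\ref{delta}).

{\rm(a)} $D_t=(1-\re^{-3\gamma t})\sqrt\delta/3$ and, whenever $\gamma t\leqslant\re^{c_0/\delta}$,
$$
 \inf_{\sigma'\ {\rm Gaussian}}\bd(\rho_t,\sigma')\geqslant\frac{13}{14}D_t-C\delta.
$$

{\rm(b)} For a trace preserving semigroup $\cT_t$, there is a time $t\leqslant\re^{C/\delta}$ at which $\bd(\rho_t,\sigma_t)\geqslant1/4$.
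\end{theorem}

The examples are constructed in Appendix~\ref{app:sharp}. Part (a) shows that the coefficient of $D_t$ in (\ref{err1}) cannot be reduced below $13/14$. It also shows that the remainder in (\ref{opt1}) can be of smaller order than the infimum. Part (b) shows that the time interval in (\ref{err1}) can be improved only through the constant in the exponent.

\section{Error bounds for the quantum Duffing oscillator}\label{sec:duff}

Let $x$ and $\Theta$ be as in (\ref{one}), and consider the example of \cite{VP12}:
$$
 H=(p^2+\omega_0^2q^2)/2+\alpha q^4,\qquad \omega_0>0,\qquad BJB^{\rT}=\phi\Theta,\qquad\phi>0,
$$
with fixed nondegenerate noise. Let $\mu_1$ and $\Sigma_{11}$ be the mean and variance of $q$ in the reference state. The only nonzero derivatives of $\cE$ in $\mu$ of order above two are $\partial_{\mu_1}^3\cE=24\alpha\mu_1$ and $\partial_{\mu_1}^4\cE=24\alpha$. By (\ref{orth}) and (\ref{Hk}),
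$$
 Q_2=\|H_3\|^2+\|H_4\|^2=96\alpha^2\mu_1^2\Sigma_{11}^3+24\alpha^2\Sigma_{11}^4.
$$
For $\alpha=0$, the matrix $A$ has eigenvalues $-\phi/2\pm i\omega_0$, so its Lyapunov operator is invertible. For small $|\alpha|$, the implicit function theorem therefore gives an equilibrium of (\ref{ode}) with $\mu=0$, for which $\kappa$ and $\gamma$ can be chosen independently of $\alpha$. Let $\sigma$ be the corresponding state, and let $\rho_0=\sigma$. Corollary~\ref{cor} applies with $\delta=\sqrt{24}|\alpha|\Sigma_{11}^2/\gamma$, and $\eps=b^4\delta$ because $H_3=0$. Theorem~\ref{th:main} gives
$$
 \bd(\rho_t,\sigma)\leqslant\frac{\sqrt{24}\,|\alpha|\Sigma_{11}^2}{3\gamma}+O(\alpha^2),
 \qquad
 \bd(\rho_t,\sigma)=\inf_{\sigma'\ {\rm Gaussian}}\bd(\rho_t,\sigma')+O(\alpha^2)
$$
as $\alpha\to0$, uniformly over times up to $\exp({\rm const}/|\alpha|)$. This includes $\alpha<0$, when the potential is unbounded below.

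\section{Conclusion}\label{sec:conc}

For nondegenerate noise, a faithful Gaussian initial state, bounded linearized covariance and weak anharmonicity, we have shown that the mean square optimal quadratic Hamiltonian generates a state which is optimal among all Gaussian states up to second order. Under (\ref{delta}) this lasts for an exponentially long time, and the leading error is bounded by the discounted least squares residual.

The constants have not been optimized, and the smallness threshold is too conservative for numerical use. They do not depend on the number of modes, but (C3) restricts the residual of the whole system rather than the residual per mode. They also grow with $\kappa$, so singular Ito matrices, such as that of pure loss, and pure initial states are not covered.

\appendix
\section*{Appendices}
\numberwithin{equation}{section}

\section{Existence of the actual dynamics}\label{app:ex}

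We use the minimal semigroup theorem; see \cite{D77} and \cite[Chapter 3]{F99}. Suppose $G$ generates a contraction semigroup on $\cH$, the $L_j$ are defined on its domain, and on that domain
\begin{equation}\label{diss}
 2\Re\langle\chi|G\chi\rangle+\sum_j\|L_j\chi\|_{\cH}^2\leqslant0.
\end{equation}
Then there is a strongly continuous semigroup of completely positive, trace nonincreasing maps on the trace class whose generator sends $|\chi\rangle\langle\chi'|$ to
$$
 |G\chi\rangle\langle\chi'|+|\chi\rangle\langle G\chi'|+\sum_j|L_j\chi\rangle\langle L_j\chi'|
$$
for all $\chi$, $\chi'$ in the domain of $G$. If $G$ extends $-iH-\Lambda/2$ from $\cS$, this generator, being closed, agrees with $\cL$ on all smooth operators. It remains to find such a $G$.

By nondegeneracy, $\Lambda\succcurlyeq0$ is a positive definite quadratic form in $x$ plus a constant. Hence $E:=(1+\Lambda/2)^{-1/2}$ maps $\cS$ onto itself. The operator $-iEHE$ on $\cS$ is dissipative, and so has a dissipative extension $Z$ with $1-Z$ surjective \cite{P59}. Define $G$ by
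$$
 (1-G)E\varphi:=E^{-1}(1-Z)\varphi
$$
for those $\varphi$ in the domain of $Z$ for which $(1-Z)\varphi$ lies in the range of $E$. Then $G$ extends $-iH-\Lambda/2$, and $1-G$ is surjective. For $\chi=E\varphi$,
$$
 \Re\langle\chi|(1-G)\chi\rangle=\Re\langle\varphi|(1-Z)\varphi\rangle
 \geqslant\|\varphi\|_{\cH}^2=\|\chi\|_{\cH}^2+\frac12\sum_j\|L_j\chi\|_{\cH}^2.
$$
This is (\ref{diss}), and $G$ generates a contraction semigroup by the Lumer--Phillips theorem.

\section{Proof of Lemma~\ref{lem:wick}}\label{app:wick}

Put $|f|_S:=|(\sqrt S)^{\ox k}f|$, so that $\|\cW_k(f)\|=\sqrt{k!}\,|f|_S$. The norm of $S^{-1}\ol S$ with respect to $|\cdot|_S$ is the largest eigenvalue of $S^{-1/2}\ol SS^{-1/2}$, which is at most $\kappa^2$. This gives the first inequality in (\ref{w1}). The real tensor $v:=K_k^{-1}\Re(S^{\ox k}f)$ satisfies
$$
 |v|_S^2=v^{\rT}K_kv=\Re(v^*S^{\ox k}f)\leqslant|v|_S|f|_S,
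$$
which gives the second.

Comparison of coefficients in (\ref{ee}) yields the product formula
$$
 \cW_k(f)\cW_l(g)=\sum_{j=0}^{\min(k,l)}j!\binom kj\binom lj\cW_{k+l-2j}(f\ox_jg).
$$
Here, $f\ox_jg$ is obtained by contracting $j$ indices of $f$ with $j$ indices of $g$ through $S$ and symmetrizing. After $\sqrt S$ is applied to every index of $f$ and $g$, the contraction is through $\ol S^{-1/2}S^{1/2}$. This matrix has operator norm at most $\kappa$, by the complex conjugate of (\ref{kappa}). Symmetrization does not increase the norm, so $|f\ox_jg|_S\leqslant\kappa^j|f|_S|g|_S$. For either order of the factors $Y_k$ and $Z_l$, the $j$th term thus has norm at most
$$
 \kappa^j\left(\binom kj\binom lj\binom{k+l-2j}{k-j}\right)^{1/2}\|Y_k\|\|Z_l\|.
$$
Since $\frac{l!}{(l-j)!}\leqslant\frac{(k+l)!}{(k+l-j)!}$ and $\frac{(k+l-2j)!}{(l-j)!}\leqslant\frac{(k+l-j)!}{l!}$,
$$
 \binom lj\binom{k+l-2j}{k-j}
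 =\binom kj\frac1{k!}\,\frac{l!}{(l-j)!}\,\frac{(k+l-2j)!}{(l-j)!}
 \leqslant\binom kj\binom{k+l}k.
$$
Summation over $j$, with $\sum_j\binom kj\kappa^j\leqslant(2\kappa)^k$, proves (\ref{w2}). Finally, $(2\kappa)^k\binom{k+l}k^{1/2}\leqslant(3\kappa)^{k+l}$, so (\ref{w3}) follows from (\ref{w1}) and (\ref{w2}) by summing over $k$ and $l$.

\section{Proof of Lemma~\ref{lem:bures}}\label{app:bures}

We first construct an approximate factor of $\rho$. For Hermitian polynomials, let $\cB(Y,Z):=\cP(Y\tau(Z))/2$. By (\ref{tauP}) and Lemma~\ref{lem:wick},
$$
 \{\cB(Y,Y),\sigma\}=Y\sigma Y,\qquad \wn{\cB(Y,Z)}_\lambda\leqslant\wn{Y}_{a\lambda}\wn{Z}_{a\lambda}.
$$
Define $Y^{(0)}:=0$ and $Y^{(j+1)}:=V-\cB(Y^{(j)},Y^{(j)})$, so that $Y^{(1)}=V$. Since $\nu=a^3$ and $\cB(Y,Y)-\cB(Z,Z)=\cB(Y-Z,Y)+\cB(Z,Y-Z)$, induction gives
$$
 \wn{Y^{(j+1)}-Y^{(j)}}_{a^{3-j}}\leqslant C\theta^{j+1},\qquad
 \wn{Y^{(j+1)}}_{a^{3-j}}\leqslant C\theta,\qquad j=0,1,2,3.
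$$
Thus $Y:=Y^{(3)}$ satisfies $\|Y-V\|\leqslant C\theta^2$, and
$$
 (1+Y)\sigma(1+Y)-\sigma-\{V,\sigma\}=\{Y^{(3)}-Y^{(4)},\sigma\}
$$
has trace norm at most $C\theta^4$. Put $\psi:=(1+V)\sqrt\sigma$. The triangle inequality through $(1+Y)\sigma(1+Y)$ gives
\begin{equation}\label{fac}
 \bd(\rho,\psi\psi^\dagger)\leqslant\sqrt{\eta+C\theta^4}+\|Y-V\|\leqslant\sqrt\eta+C\theta^2.
\end{equation}
The same bound holds for $\rho'$ and $\psi':=(1+V')\sqrt\sigma$.

Now let $Z:=V-V'$ and $y:=\|Z\|$. Since $\psi-\psi'=Z\sqrt\sigma$, we have $\bd(\psi\psi^\dagger,\psi'\psi'^\dagger)\leqslant y$. By (\ref{w3}), $\|ZV\|,\|ZV'\|\leqslant2\theta^2$, so both $Z\psi$ and $Z\psi'$ are within $2\theta^2$ of $Z\sqrt\sigma$ in the Hilbert--Schmidt norm. Applying (\ref{diff}) and (\ref{test}) to $\psi\psi^\dagger$ and $\psi'\psi'^\dagger$, we obtain
$$
 2y(y-2\theta^2)\leqslant2(y+2\theta^2)\,\bd(\psi\psi^\dagger,\psi'\psi'^\dagger).
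$$
Hence $y-4\theta^2\leqslant\bd(\psi\psi^\dagger,\psi'\psi'^\dagger)\leqslant y$. Together with (\ref{fac}), this proves the lemma.

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

We may assume that $r>0$ and, after replacing $x$ by $\Sigma^{-1/2}x$, that $\Sigma=I_n$. Then $\kappa^{-2}I_n\preccurlyeq S\preccurlyeq2I_n$, and so $K_k\succcurlyeq\kappa^{-2k}I$. Let $\sigma'$ have parameters $\mu+w$ and $\Sigma'$, and put
$$
 M:=\Sigma'+ww^{\rT}-I_n,\qquad s^2:=|w|^2+|M|^2,\qquad Y:=w^{\rT}\xi+\xi^{\rT}M\xi-\Tr M.
$$

We first bound $s$ by $r$. Since $Y=\cW_1(w)+\cW_2(M)$, we have $\Tr(Y\sigma)=0$ and $\Tr(Y^2\sigma)\leqslant8s^2$. Also, $\Tr(Y\sigma')=s^2$. The relation $\Sigma'+ww^{\rT}\preccurlyeq(1+s)I_n$ gives $|w|^2\leqslant1+s$ and $\Sigma'\preccurlyeq(1+s)I_n$, and the quantum covariance matrix of $\sigma'$ is at most $2\Sigma'$. With respect to $\sigma'$, the first and second components of $Y$ have coefficients $w+2Mw$ and $M$. By (\ref{orth}),
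$$
 \Tr(Y^2\sigma')\leqslant s^4+(1+s)\big(s+2s\sqrt{1+s}\big)^2+8(1+s)^2s^2\leqslant18s^2(1+s)^2.
$$
Therefore (\ref{test}) gives $s^2\leqslant8rs(1+s)$. For $r\leqslant1/16$ it follows that $s\leqslant16r\leqslant1$. Thus $|w|\leqslant16r$, and $\Gamma:=\Sigma'-I_n$ satisfies $|\Gamma|\leqslant32r$.

With $z=iu$, the ratio of the characteristic functions of $\sigma'$ and $\sigma$ is
$$
 \re^{w^{\rT}z+z^{\rT}\Gamma z/2}=1+2\sum_{k\geqslant1}m_k^{\rT}z^{\ox k},
 \qquad |m_k|\leqslant\sum_{j+2l=k}\frac{|w|^j|\Gamma|^l}{j!\,l!},
$$
where the tensors $m_k$ are real and symmetric. Put $V'_k:=\cW_k(K_k^{-1}m_k)$. By (\ref{der}), the characteristic function of $\{V'_k,\sigma\}$ is $2m_k^{\rT}z^{\ox k}\Phi(u)$. Since $\|V'_k\|\leqslant\kappa^k\sqrt{k!}\,|m_k|$ and $k!\leqslant3^kj!\,l!\,l!$ for $j+2l=k$,
$$
 \nu^k\|V'_k\|\leqslant\sum_{j+2l=k}(96\kappa^2\nu^2r)^{j+l}.
$$
For $r\leqslant c$, the sum of these bounds over $k\geqslant1$ is at most $Cr$. Their sum over $k\geqslant3$ is at most $Cr^2$, because then $j+l\geqslant2$. The series $\sigma+\sum_k\{V'_k,\sigma\}$ thus converges in trace norm, and its characteristic function identifies the limit as $\sigma'$. A sufficiently long partial sum of the $V'_k$ is the required polynomial.

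\section{Proof of Lemma~\ref{lem:corr}}\label{app:corr}

\paragraph{Construction.} Put $\Delta:=\sum_{k=3}^NH_k$. By (\ref{const}) and (\ref{epseta}),
\begin{equation}\label{Delta}
 \wn{\Delta}_\nu\leqslant\gamma\eps/2,\qquad\|\Delta\|\leqslant\sqrt{Q_2}.
\end{equation}
For real symmetric tensors $v_1,\ldots,v_N$, let $V:=\sum_{k=1}^N\cW_k(v_k)$ and $m_k:=K_kv_k$. By (\ref{der}),
$$
 \wh\rho_t:=\sigma_t+\{V,\sigma_t\}=\sigma_t+2\sum_{k=1}^Nm_k^{\rT}\partial_\mu^k\sigma_t.
$$
From (\ref{tauP}), $-i[\Delta,\wh\rho_t]=\{F,\sigma_t\}$, where
\begin{equation}\label{F}
 F:=\cP(-i\Delta)+\cK(V),\qquad \cK(V):=\cP\big(-i\Delta V+iV\tau(\Delta)\big).
\end{equation}
Taking the trace shows that $F_0=0$. Write $F_k=\cW_k(g_k)$, and let $A_t^{(k)}$ be the sum of the $k$ operators which apply $A_t$ to one index of a tensor. We define $V$ by
\begin{equation}\label{hier}
 \dot m_k=A_t^{(k)}m_k+K_kg_k,\qquad m_k(0)=0,\qquad1\leqslant k\leqslant N.
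\end{equation}
This is a finite system of affine ODEs with continuous coefficients, so it has a solution on $[0,t_*)$.

On characteristic functions, $\cL_t$ acts as $u^{\rT}A_t\partial_u$ plus a multiplication operator. The characteristic function of $m_k^{\rT}\partial_\mu^k\sigma_t$ is that of $\sigma_t$ multiplied by $m_k^{\rT}(iu)^{\ox k}$. Since $\dot\sigma_t=\cL_t(\sigma_t)$, the product rule gives
$$
 (\partial_t-\cL_t)(m_k^{\rT}\partial_\mu^k\sigma_t)=(\dot m_k-A_t^{(k)}m_k)^{\rT}\partial_\mu^k\sigma_t.
$$
Hence (\ref{hier}) means that $(\partial_t-\cL_t)(\wh\rho_t)=\{F_{\leqslant N},\sigma_t\}$, or equivalently
\begin{equation}\label{defect}
 (\cL-\partial_t)(\wh\rho_t)=\{F_{>N},\sigma_t\}-i[H-H_{\leqslant N},\wh\rho_t].
\end{equation}

\paragraph{Damping.} By (\ref{ode}) and (C2), $\dot S_t\succcurlyeq A_tS_t+S_tA_t^{\rT}+2\gamma S_t$. Differentiating $S_t^{\ox k}$ and taking the real part, we obtain
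$$
 \dot K_k\succcurlyeq A_t^{(k)}K_k+K_k(A_t^{(k)})^{\rT}+2k\gamma K_k.
$$
Since $\|V_k\|^2=k!\,m_k^{\rT}K_k^{-1}m_k$, it follows from (\ref{hier}) that
\begin{equation}\label{damp}
 \frac12\frac{\rd}{\rd t}\|V_k\|^2=k!\big(v_k^{\rT}\dot m_k-v_k^{\rT}\dot K_kv_k/2\big)
 \leqslant-k\gamma\|V_k\|^2+\|V_k\|\|F_k\|.
\end{equation}
The functions $\|V_k\|$ are locally Lipschitz, and the differential inequalities for norms below hold almost everywhere.

\paragraph{Absorption of the anharmonic term.} For $3\leqslant k\leqslant N$ and $1\leqslant l\leqslant N$, we have $1+l/k\leqslant\min(2l,2N/k)$, and so
$$
 \binom{k+l}k^{1/2}\leqslant\big(\re(1+l/k)\big)^{k/2}\leqslant l\,(2\re)^{k/2}(N/k)^{k/2-1}.
$$
By (\ref{w1}) and (\ref{w2}),
$$
 \wn{\cK(V_l)}_\nu\leqslant l\nu^l\|V_l\|\sum_{k=3}^N2\big(2\sqrt{2\re}\,\kappa^3\nu\big)^k(N/k)^{k/2-1}\|H_k\|.
$$
Now $b=9\kappa^3\nu$, and $2(2\sqrt{2\re}/9)^k\leqslant1/2$ for $k\geqslant3$. By (C3), the last sum is at most $\gamma/2$. In combination with (\ref{Delta}), this gives
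\begin{equation}\label{Fb}
 \wn{F}_\nu\leqslant\frac\gamma2\Big(\eps+\sum_{l=1}^Nl\nu^l\|V_l\|\Big).
\end{equation}
Thus the anharmonic term uses at most half of the damping in (\ref{damp}):
$$
 \frac{\rd}{\rd t}\wn{V}_\nu\leqslant-\gamma\sum_{l=1}^Nl\nu^l\|V_l\|+\wn{F}_\nu\leqslant\frac\gamma2\big(\eps-\wn{V}_\nu\big).
$$
As $V$ is initially zero, $\wn{V}_\nu\leqslant\eps$ at all times. By (\ref{w3}) and (\ref{Delta}),
\begin{equation}\label{KV}
 \|\cK(V)\|\leqslant2\wn{\Delta}_a\wn{V}_a\leqslant\gamma\eps^2.
\end{equation}
The term $\cP(-i\Delta)$ in (\ref{F}) has no components of degree below three. Summing (\ref{damp}) separately over $k\leqslant2$ and $k>2$, and using the Cauchy--Schwarz inequality, we find
$$
 \frac{\rd}{\rd t}\|V_{\leqslant2}\|\leqslant-\gamma\|V_{\leqslant2}\|+\gamma\eps^2,\qquad
 \frac{\rd}{\rd t}\|V_{>2}\|\leqslant-3\gamma\|V_{>2}\|+\sqrt{Q_2}+\gamma\eps^2.
$$
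Integration completes the proof of (\ref{c2}).

\paragraph{Truncation error.} By (\ref{Fb}), $\wn{F}_\nu\leqslant\gamma\eps(N+1)/2$. Since $\nu\geqslant27$,
$$
 \|\{F_{>N},\sigma_t\}\|_1\leqslant2\nu^{-N-1}\wn{F}_\nu\leqslant\gamma\eps\,\re^{-N}.
$$
The relations (\ref{rhohat}) require only $V_0=0$ and $\wn{V}_\nu\leqslant1$. They give
$$
 \|(H-H_{\leqslant N})\wh\rho_t\|_1\leqslant\|H-H_{\leqslant N}\|\,\|1+V+\tau(V)\|\leqslant2\sqrt{Q_N}.
$$
The Hermitian operator (\ref{defect}) therefore has trace norm at most $\gamma\eps\,\re^{-N}+4\sqrt{Q_N}$. The path $\wh\rho_t$ is continuously differentiable in the space of smooth operators, and $\wh\rho_0=\rho_0$. Differentiating $\cT_{t-s}(\wh\rho_s)$ in $s$ yields
$$
 \rho_t-\wh\rho_t=\int_0^t\cT_{t-s}\big((\cL-\partial_s)(\wh\rho_s)\big)\rd s,
$$
and (\ref{c1}) follows from the contractivity of $\cT_{t-s}$.

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

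\paragraph{Part (a).} Take the state $\sigma_{0,I_2}$, for which $S=\Omega$. Let $\zeta$ be a unit vector with $S\zeta=3\zeta/2$. Since $S+\ol S=2I_2$, we have $S\ol\zeta=\ol\zeta/2$ and $\zeta^{\rT}\zeta=0$. Write $\zeta^{\ox3}=f+ig$ with real $f$ and $g$. Then $|f|=|g|$ and
$$
 S^{\ox3}f=\frac{14}8f+i\frac{13}8g,\qquad K_3f=\frac{14}8f,\qquad K_3g=\frac{14}8g.
$$
Let $H$ be the positive multiple of $\cW_3(f)$ with $\|H\|=\gamma\sqrt\delta$. Then $H=H_3$, so $\beta_\diamond=0$ and $R_\diamond=0$, condition (\ref{delta}) holds, and $D_t$ has the stated value. Moreover, $\cP(-i\cW_3(f))=\frac{13}{14}\cW_3(g)$, whence $\|\cP(-iH)\|=\frac{13}{14}\|H\|$.

For $k=3$, equation (\ref{hier}) reads $\dot V_3=-3\gamma V_3+\cP(-iH)+\cK(V)_3$. By (\ref{KV}), $\|V\|\geqslant\|V_3\|\geqslant\frac{13}{14}D_t-\eps^2$. The assertion follows from (\ref{dV}) and Corollary~\ref{cor}.

\paragraph{Part (b).} We use Koopman's representation of a classical flow \cite{K31} to make the position perform a bistable diffusion. Put $\ell:=8/\sqrt\delta$ and
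$$
 H:=\frac12\{p,\vartheta(q)\},\qquad \vartheta(q):=\frac\ell2\,\re^{\pi^2/(8\ell^2)}\sin\frac{\pi q}{2\ell}.
$$
The Weyl symbol of $H$ is $p\vartheta(q)$, so $\cE(\mu,I_2)=\frac\ell2\mu_2\sin\frac{\pi\mu_1}{2\ell}$. At $\mu=(\ell,0)^{\rT}$ we have $R_\diamond=0$ and $\Theta\beta_\diamond=\mu/2$. Let $\sigma$ be the corresponding equilibrium state. At this point, $\partial_\mu^k\cE$ has at most $k$ nonzero entries, each of modulus at most $\frac\ell2(\frac\pi{2\ell})^{k-1}$. Since $S\preccurlyeq3I_2/2$, it follows that
$$
 \|H_k\|\leqslant\gamma\,2^k\ell^{2-k}\leqslant\gamma(8/\ell)^{k-2},\qquad k\geqslant3,
$$
which is (\ref{delta}).

Here $\Lambda=q^2+p^2-1/2\succcurlyeq1/2$, and $H$ is $\Lambda$-bounded with relative bound zero. Hence $G:=-iH-\Lambda/2$, on the domain of $\Lambda$, generates a contraction semigroup and satisfies (\ref{diss}) with equality. The space $\cS$ is a common core for $G$ and $\Lambda$ and is invariant under the $L_j$. In this situation, the Chebotarev--Fagnola criterion (\cite{CF98}, \cite[Chapter 3]{F99}) states that the minimal semigroup preserves the trace provided $\cL^\dagger(\Lambda)\preccurlyeq{\rm const}\cdot\Lambda$ as forms on $\cS$, where $\cL^\dagger$ is the formal dual of $\cL$. This inequality holds because
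$$
 \cL^\dagger(\Lambda)=2q\vartheta-2p\vartheta'p+\vartheta'''/2-q^2-p^2+2,
$$
and $\vartheta$ and its derivatives are bounded. For a trace preserving minimal semigroup, the operators $|\chi\rangle\langle\chi'|$, with $\chi$, $\chi'$ in the domain of $G$, span a core of the generator \cite{D77,F99}. Since $\cS$ is a core for $G$, smooth operators also form a core.

Let $w$ be a smooth odd function supported in $[-2\ell,2\ell]$, with $|w|\leqslant1$ and $w=1$ on $[\ell/2,3\ell/2]$. Define
$$
 U(q):=\frac{q^2}2-2\int_0^q\vartheta,\qquad
 \varphi'(q):=2\re^{U(q)}\int_{-\infty}^qw\,\re^{-U},\qquad\varphi(0):=0.
$$
As $U$ is even, $\varphi'$ is supported in $[-2\ell,2\ell]$. On this interval $|U|\leqslant C\ell^2$, so $\sup|\varphi|\leqslant\re^{C\ell^2}$. Furthermore,
$$
 \cL^\dagger(\varphi(q))=\varphi''/2+(\vartheta-q/2)\varphi'=w(q).
$$
Both $\varphi$ and $w$ are bounded, so the identity $\Tr(\varphi(q)\cL(T))=\Tr(w(q)T)$ extends from the core to the domain of the generator. Therefore
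$$
 \int_0^t\Tr(w(q)\rho_s)\rd s=\Tr(\varphi(q)(\rho_t-\rho_0))\leqslant2\re^{C\ell^2}
$$
for all $t$, and there is a time $t\leqslant8\re^{C\ell^2}$ with $\Tr(w(q)\rho_t)\leqslant1/4$. In the state $\sigma$, the position has mean $\ell$ and unit variance, so $\Tr(w(q)\sigma)\geqslant3/4$ for large $\ell$. At that time, $\|\rho_t-\sigma\|_1\geqslant1/2$ and hence $\bd(\rho_t,\sigma)\geqslant1/4$. Since $\ell^2=64/\delta$, this proves (b).

\end{document}
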